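# Change points in preferential attachment trees: a short proof of long range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhamidi, Jin and Nobel showed that switching the parameter of a preferential attachment tree after a fixed fraction of its growth alters the limiting degree distribution but leaves its tail exponent intact. We give a short, self-contained proof. It uses neither a branching process embedding nor the limit theorem for the model without a change point. Convergence comes from following the degree of one vertex, and the tail bound comes from a single induction. We also recover their results on maximal degrees, on leaves and on consistency of their change point estimator, and we correct the rate stated for that estimator.

## 1. Introduction

Preferential attachment [2] is a standard explanation for power laws in growing networks. The rule by which a network grows may change during its history, and one would like to know which features of the network register the change. Bhamidi, Jin and Nobel [4] studied this for trees whose attachment parameter switches once. Their main theorem says that the degree distribution depends on both parameters, while its exponent depends only on the first.

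This paper has two aims.

(a) We prove that theorem in full using three short lemmas, one each for the variance, the mean and the tail.

(b) We derive the results of [4] on maximal degrees, leaves and estimation in the same discrete setting.

Statement numbers from [4], and the corrections noted below, refer to the arXiv version of August 2015.

### 1.1. Organization of the paper

Sections 1.2 and 1.3 define the model and its limit. Section 2 states the results, and Section 3 relates them to earlier work. The whole proof of the main theorem is in Sections 4.1–4.3. Sections 4.4, 5 and 6 serve aim (b) only.

### 1.2. Model formulation

Fix $\boldsymbol\theta=(\alpha,\beta,\gamma)$ with $\alpha,\beta>-1$ and $\gamma\in(0,1)$. This includes the nonnegative parameters of [4]. Given the final size $n$, put $\tau=\lfloor\gamma n\rfloor$. Let $\alpha_m=\alpha$ for $m<\tau$ and $\alpha_m=\beta$ for $m\ge\tau$.

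The tree $\mathcal T_1$ consists of the root, vertex $1$. Write $d_v(m)$ for one plus the number of children of $v$ in $\mathcal T_m$. To form $\mathcal T_{m+1}$, vertex $m+1$ chooses $v\le m$ as its parent with probability
$$\frac{d_v(m)+\alpha_m}{W_m},\qquad W_m=\sum_{v\le m}\bigl(d_v(m)+\alpha_m\bigr)=(2+\alpha_m)m-1. \tag{1.1}$$

We call $d_v(m)$ the degree of $v$. It equals the graph degree except at the root, where it is larger by one. This convention changes each degree count and each ordered degree by at most one, so it affects none of the theorems.

### 1.3. Preliminary notation

Let $D_\alpha$ be the positive integer valued random variable with
$$\mathbb P(D_\alpha\ge k)=q_k:=\prod_{j=1}^{k-1}\frac{j+\alpha}{j+2+2\alpha},\qquad k\ge1. \tag{1.2}$$
Its mass function $\mathbf p_\alpha$ is the usual limiting degree distribution without a change point. The $j$th factor is $1-(2+\alpha)/j+O(j^{-2})$, so $k^{2+\alpha}q_k$ is bounded away from $0$ and $\infty$. Also, directly from (1.2),
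$$q_k-q_{k+1}=\frac{2+\alpha}{k+\alpha}\,q_{k+1}. \tag{1.3}$$

Let $X_\alpha^j(\cdot)$ be the pure birth process that starts at $j$ and moves from $i$ to $i+1$ at rate $i+\alpha$. Define $X^j_\beta$ likewise. Put $a=(2+\beta)^{-1}\log(1/\gamma)$, and let $\mathsf{Age}$ be an exponential variable of rate $2+\beta$ conditioned to be at most $a$. With all ingredients independent, the limit variable of [4] is
$$D_{\boldsymbol\theta}=\begin{cases}X_\beta^{D_\alpha}(a)&\text{with probability }\gamma,\\ X_\beta^{1}(\mathsf{Age})&\text{with probability }1-\gamma.\end{cases} \tag{1.4}$$
Write $\mathbf p_{\boldsymbol\theta}$ for its mass function. Finally, set
$$\delta_x=\frac{1+x}{2+x},\qquad h(u)=\Bigl(\frac{u\wedge\gamma}{\gamma}\Bigr)^{\delta_\alpha}(u\vee\gamma)^{\delta_\beta}\quad(0\le u\le1),$$
so that $p_\alpha(1)=1/(1+\delta_\alpha)$. Implied constants may depend on $\boldsymbol\theta$ and on quantities declared fixed, but never on $m$ or $n$.

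## 2. Results

### 2.1. Asymptotics for the degree distribution

Let $N_n(k)$ count the vertices of degree $k$ in $\mathcal T_n$. The main theorem is the following.

**Theorem 2.1** ([4, Theorem 2.1]).

(a) *For every $k\ge1$, $N_n(k)/n\to\mathbb P(D_{\boldsymbol\theta}=k)$ in probability.*

(b) *If $\alpha\ne\beta$, then $\mathbf p_{\boldsymbol\theta}\ne\mathbf p_\alpha$.*

(c) *There are constants $0<c<c'$ such that*
$$\frac{c}{k^{2+\alpha}}\le\mathbb P(D_{\boldsymbol\theta}\ge k)\le\frac{c'}{k^{2+\alpha}}\qquad\text{for all }k\ge1.$$

Next let $M_n(1)\ge M_n(2)\ge\cdots$ be the ordered degrees of $\mathcal T_n$.

**Theorem 2.2.** *For fixed $k$, the vectors $n^{-1/(2+\alpha)}(M_n(1),\dots,M_n(k))$ are tight in $(0,\infty)^k$.*

**Remark 1.** The exponent $(1+\alpha)/(2+\alpha)$ in the statement of [4, Theorem 2.2] is a misprint. The proof there uses $1/(2+\alpha)$, as does [1].

### 2.2. Change point detection

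Let $L_m$ be the number of leaves (vertices of degree one) in $\mathcal T_m$, with $L_0=0$. The limiting proportion of leaves at time $nt$ will be
$$\ell(t)=\begin{cases}p_\alpha(1),&t\le\gamma,\\ p_\beta(1)+\bigl(p_\alpha(1)-p_\beta(1)\bigr)(\gamma/t)^{1+\delta_\beta},&t>\gamma.\end{cases} \tag{2.1}$$
Put $\delta(t)=\delta_\alpha$ for $t\le\gamma$ and $\delta(t)=\delta_\beta$ otherwise, and let $\sigma^2(t)=\delta(t)\ell(t)\bigl(1-\delta(t)\ell(t)\bigr)$. For a standard Brownian motion $B$, the limit process of [4, (2.11)] can be written as
$$G(t)=\frac1{h(t)}\int_0^t h(s)\sigma(s)\,dB(s),\qquad G(0)=0.$$

**Theorem 2.3** ([4, Theorem 2.3]). *Let $G_n(m/n)=n^{-1/2}\bigl(L_m-m\ell(m/n)\bigr)$, interpolated linearly. Then $G_n$ converges weakly to $G$ in $C[0,1]$.*

Now fix $\varepsilon\in(0,\gamma)$ and put $r_n=\log n/\sqrt n$. For $t\in[\varepsilon,1]$ let $\ell_n(t)=L_{\lfloor nt\rfloor}/\lfloor nt\rfloor$. The statistic of [4], with its time averages written as integrals, is
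$$D_n(t)=(1-t)\left|\frac1{t-\varepsilon}\int_\varepsilon^t\ell_n-\frac1{1-t}\int_t^1\ell_n\right|,$$
extended to the endpoints by continuity. Define
$$\hat\gamma_n=\max\{t\in[\varepsilon,1]:D_n(t)\ge\max D_n-r_n\},$$
$$\tilde\gamma_n=\sup\{t\in[\varepsilon,1]:|\ell_n(t)-\ell_n(\varepsilon)|\le r_n\}.$$
The first is the estimator of [4]. The second is a leaf version of the threshold estimator of [1].

**Theorem 2.4.** *Suppose $\alpha\ne\beta$, and let $\kappa=|\delta_\alpha-\delta_\beta|/\bigl(\gamma(1+\delta_\alpha)\bigr)$. Then, in probability,*
$$\frac{\hat\gamma_n-\gamma}{\sqrt{r_n}}\to\sqrt{\frac{2(\gamma-\varepsilon)}{(1-\varepsilon)\kappa}},\qquad\frac{\tilde\gamma_n-\gamma}{r_n}\to\frac1\kappa.$$
*In particular, both estimators are consistent.*

**Remark 2.** Theorem 2.4 of [4] asserts consistency of $\hat\gamma_n$ together with the rate $O_P(r_n)$. That rate is false, since the error is of exact order $n^{-1/4}\sqrt{\log n}$. The cause is [4, Lemma 6.1], which claims that the limit of $D_n$ has a strictly negative right derivative at $\gamma$. By (6.2) below, this derivative is zero. The estimator $\tilde\gamma_n$ does attain the rate $r_n$.

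## 3. Discussion

### 3.1. Multiple change points

The proof of Theorem 2.1 adapts to finitely many changes at fixed fractions of $n$. Lemma 4.1 holds for any deterministic sequence $(\alpha_m)$. The limit in (4.1) acquires one matrix exponential per regime. The proof of Lemma 4.3 is unchanged.

### 3.2. Change point detection

Cirkovic, Wang and Zhang [7] develop likelihood methods for this model, quoting the degree limit from [1, 4]. Bet, Bogerd, Castro and van der Hofstad [3] detect late changes from the number of vertices of minimal degree. Zhang, Tian and Pan [16] obtain the rate $\log n/\sqrt n$ with another leaf statistic, so the attainability of that rate is not new.

### 3.3. Preferential attachment

We know of two earlier proofs of Theorem 2.1. The original one [4] takes the limit theorem without a change point as an input and embeds the tree in a continuous time branching process. It controls the random duration of the second regime and the population size during it. It then cuts that regime into intervals of length $n^{-1/3}$, and separately bounds the vertices that reproduce within their interval of birth. Part (c) uses domination by Yule processes and a large deviation bound for random sums. Part (b) uses a further analysis of the expected number of leaves.

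The second proof, by Banerjee, Bhamidi and Carmichael [1], develops fluctuation bounds for inhomogeneous branching processes. It also covers nonlinear attachment functions, which our argument does not.

### 3.4. Proof techniques

Because $W_m$ is deterministic, the degree of one vertex is a Markov chain by itself. There is then no random clock or population size to control, and vertices born before and after the change are handled by one formula.

Several of the ideas are borrowed.

- Comparing the degree of a single vertex with a birth process in logarithmic time is familiar when there is no change point. See Dereich and Mörters [8], Pachon, Polito and Sacerdote [13] and Britton [6], and the related negative binomial approximation of Ross [15]. These are the closest precedents for Lemma 4.2.
- The telescoping estimate in that lemma is the one behind Le Cam's Poisson approximation [11].
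- Treating the mean separately and using a Doob martingale for the fluctuations goes back to Bollobás, Riordan, Spencer and Tusnády [5].
- The moments in Section 4.4 are those of Móri [12], and the leaf martingale in Section 5 is that of [4, 14].

The textbook method [10, Chapter 8] solves a limiting recursion for the expected counts, bounds the errors by induction on $k$, and couples two copies of the graph to bound the martingale increments. We need none of these steps. The martingale is explicit, and the limit appears directly in the form (1.4). For the tail, we compare the expected counts in the finite tree with multiples of $(q_k)$. We have not seen this comparison used for the change point model. It also bounds the maximal degree in one line.

## 4. Proofs

### 4.1. Preliminaries

Let $\mathcal F_m=\sigma(\mathcal T_1,\dots,\mathcal T_m)$ and $\pi_m(j)=\min\{1,(j+\alpha_m)/W_m\}$. The truncation matters only at degrees that cannot occur at time $m$.

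By (1.1), given $\mathcal F_m$, the degree of $v\le m$ increases by one with probability $\pi_m(d_v(m))$ and otherwise stays the same. Thus each $d_v(\cdot)$ is a Markov chain with respect to $(\mathcal F_m)$, started from $1$ at time $v$. The transition probabilities are the same for all $v$.

### 4.2. Convergence of the degree distribution

Fix $k\ge1$. Theorem 2.1(a) follows from the next two lemmas and Chebyshev's inequality.

**Lemma 4.1.** $\operatorname{Var}N_n(k)\le n$.

**Proof.** Let $f_m(j)$ be the probability that the chain, started from $j$ at time $m$, is at $k$ at time $n$. Then
$$Z_m:=\mathbb E(N_n(k)\mid\mathcal F_m)=\sum_{v\le m}f_m(d_v(m))+\sum_{m<v\le n}f_v(1).$$
If the parent of vertex $m+1$ has degree $J$ in $\mathcal T_m$, the same formula gives
$$Z_{m+1}=\sum_{v\le m}f_{m+1}(d_v(m))+\sum_{m<v\le n}f_v(1)+\bigl[f_{m+1}(J+1)-f_{m+1}(J)\bigr].$$
Both sums are $\mathcal F_m$-measurable and the bracket lies in $[-1,1]$. Hence $\operatorname{Var}(Z_{m+1}\mid\mathcal F_m)\le1$. The claim follows because martingale increments are orthogonal, $Z_1$ is constant and $Z_n=N_n(k)$. ∎

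**Lemma 4.2.** $\mathbb EN_n(k)/n\to\mathbb P(D_{\boldsymbol\theta}=k)$.

**Proof.** Degrees and birth processes never decrease, so we may discard the states above $k$. For $x\in\{\alpha,\beta\}$, let $Q_x$ be the $k\times k$ matrix whose nonzero entries are $Q_x(j,j)=-(j+x)$ and, for $j<k$, $Q_x(j,j+1)=j+x$. Then $e^{sQ_x}(i,j)=\mathbb P(X_x^i(s)=j)$.

Fix $u\in(0,1]$ and let $v=\lceil un\rceil$. For large $n$,
$$\mathbb P(d_v(n)=k)=\Bigl[\prod_{m=v}^{n-1}\bigl(I+Q_{\alpha_m}/W_m\bigr)\Bigr](1,k).$$
The $m$th factor differs from $e^{Q_{\alpha_m}/W_m}$ by $O(n^{-2})$, and both matrices are substochastic. For substochastic matrices, telescoping gives $\|\prod A_m-\prod B_m\|\le\sum\|A_m-B_m\|$ in the maximal absolute row sum norm. So replacing every factor by its exponential costs $O(1/n)$.

The sums of $1/W_m$ over the factors with $m<\tau$ and with $m\ge\tau$ converge, respectively, to
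$$s_1(u)=\frac1{2+\alpha}\log\frac{\gamma}{u\wedge\gamma},\qquad s_2(u)=\frac1{2+\beta}\log\frac1{u\vee\gamma}.$$
Therefore
$$\mathbb P\bigl(d_{\lceil un\rceil}(n)=k\bigr)\to\bigl[e^{s_1(u)Q_\alpha}e^{s_2(u)Q_\beta}\bigr](1,k). \tag{4.1}$$
The left side integrates over $u$ to $\mathbb EN_n(k)/n$. By bounded convergence, with $U$ uniform on $(0,1)$,
$$\frac{\mathbb EN_n(k)}n\to\mathbb E\bigl[e^{s_1(U)Q_\alpha}e^{s_2(U)Q_\beta}\bigr](1,k). \tag{4.2}$$

This is the probability of ending at $k$ when we start from $1$, run the $\alpha$-process for time $s_1(U)$, and then run the $\beta$-process for time $s_2(U)$. There are two cases.

- Given $U\le\gamma$, we have $s_2(U)=a$, and $s_1(U)$ is exponential with rate $2+\alpha$. From state $j$, the $\alpha$-process jumps before this exponential time expires with probability $(j+\alpha)/(j+2+2\alpha)$. By (1.2), the first stage ends in a copy of $D_\alpha$.
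- Given $U>\gamma$, we have $s_1(U)=0$, and $s_2(U)$ has the law of $\mathsf{Age}$.

These are the two cases of (1.4). ∎

**Proof of Theorem 2.1(b).** For $k=1$, the limit in (4.2) reads $p_{\boldsymbol\theta}(1)=\int_0^1h(u)\,du$. This is strictly decreasing in $\beta$, because $\delta_\beta$ is strictly increasing. At $\beta=\alpha$ it equals $\int_0^1u^{\delta_\alpha}du=p_\alpha(1)$. ∎

### 4.3. Proof of the tail exponent

Let $R_m(k)$ be the expected number of vertices of degree at least $k$ in $\mathcal T_m$.

**Lemma 4.3.** *There is $C=C(\boldsymbol\theta)$ such that $R_n(k)\le Cnq_k$ for all $n$ and $k$.*

**Proof.** We have $R_m(1)=m$ and, for $k\ge1$,
$$R_{m+1}(k+1)=(1-\pi_m(k))R_m(k+1)+\pi_m(k)R_m(k). \tag{4.3}$$
Put
$$\eta_m=\frac{2+\alpha}{W_m}\,\sup_{j\ge1}\frac{j+\alpha_m}{j+\alpha},\qquad c_m=\prod_{i=1}^{m-1}(1+\eta_i).$$
We show by induction on $m$ that $R_m(k)\le c_mq_k$ for all $k$. This is clear for $m=1$. Taking $j=2$ in the supremum gives $\eta_m\ge1/m$, so $c_m\ge m$, which settles $k=1$ for every $m$. The coefficients in (4.3) are nonnegative, so the induction hypothesis and (1.3) give
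$$R_{m+1}(k+1)\le c_m\bigl(q_{k+1}+\pi_m(k)(q_k-q_{k+1})\bigr)\le c_m(1+\eta_m)q_{k+1}=c_{m+1}q_{k+1}.$$
This completes the induction.

Finally, $\eta_m=1/m+O(m^{-2})$ for $m<\tau$, and $\eta_m=O(1/n)$ for $\tau\le m<n$. Hence $\log c_n\le\sum_{m<n}\eta_m\le\log n+O(1)$. ∎

**Proof of Theorem 2.1(c).** By Lemma 4.2,
$$\frac{R_n(k)}n=1-\sum_{j<k}\frac{\mathbb EN_n(j)}n\to\mathbb P(D_{\boldsymbol\theta}\ge k).$$
Also $X_\beta^{D_\alpha}(a)\ge D_\alpha$ in (1.4). Together with Lemma 4.3, these facts give
$$\gamma q_k\le\mathbb P(D_{\boldsymbol\theta}\ge k)\le Cq_k.$$
Since $k^{2+\alpha}q_k$ is bounded away from $0$ and $\infty$, the proof of Theorem 2.1 is complete. ∎

### 4.4. Analysis of the maximal degree

We prove Theorem 2.2. The upper bound is immediate from Lemma 4.3, since
$$\mathbb P(M_n(1)\ge j)\le R_n(j)=O\bigl(nj^{-(2+\alpha)}\bigr).$$

For the lower bound, put $Y_v(m)=d_v(m)+\alpha$. For $v\le m<\tau$, the step from $m$ to $m+1$ multiplies $\mathbb EY_v$ by $1+1/W_m\ge(1+1/m)^{1/(2+\alpha)}$. Hence
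$$\mathbb EY_v(\tau)\ge(1+\alpha)(\tau/v)^{1/(2+\alpha)}.$$
Only one vertex gains a child at each step. So the same step multiplies both $\mathbb E[Y_v(Y_v+1)]$ and $\mathbb E[Y_uY_v]$, for $u<v$, by $1+2/W_m\le(1+1/W_m)^2$. Since $Y_v(v)=1+\alpha$ is deterministic, the variables $\bar Y_v=Y_v(\tau)/\mathbb EY_v(\tau)$ satisfy
$$\operatorname{Var}\bar Y_v\le\frac1{1+\alpha},\qquad\operatorname{Cov}(\bar Y_u,\bar Y_v)\le0.$$

Fix $K$, take $n$ so large that $\tau\ge kK$, and split the first $kK$ vertices into $k$ blocks of size $K$. Apply Chebyshev's inequality to each block average. With probability at least $1-4k/((1+\alpha)K)$, every block contains a vertex with $\bar Y_v\ge1/2$. On this event,
$$M_n(k)+\alpha\ge\frac{1+\alpha}2\Bigl(\frac{\tau}{kK}\Bigr)^{1/(2+\alpha)}.$$
As $K$ is arbitrary, the theorem follows. ∎

## 5. Analysis of the proportion of leaves

Put $w_m=1-\pi_m(1)\in[0,1]$ and $b_m=\pi_m(1)L_m$. Given $\mathcal F_m$, the next vertex attaches to a leaf with probability $b_m$. Therefore
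$$L_{m+1}=1+w_mL_m+\xi_{m+1}, \tag{5.1}$$
where the $\xi_{m+1}$ are martingale differences, bounded by $1$ in absolute value, with conditional variances $b_m(1-b_m)\le1/4$. Write $e_m=L_m-\mathbb EL_m$.

### 5.1. Error bounds

**Lemma 5.1.** *We have $\max_{m\le n}|\mathbb EL_m-m\ell(m/n)|=O(\log n)$. Moreover, $\mathbb E\max_{i\le m}e_i^2\le4m$ for all $m\le n$.*

**Proof.** By (2.1), $\ell$ is Lipschitz and $(t\ell(t))'=1-\delta(t)\ell(t)$ for $t\ne\gamma$. Also $m\pi_m(1)=\delta(m/n)+O(1/m)$ for $m\ne\tau$. So $x_m=m\ell(m/n)$ satisfies
$$x_{m+1}=1+w_mx_m+O(1/m)\qquad(m\ne\tau),$$
and the error at $m=\tau$ is $O(1)$. Subtract this from the expectation of (5.1) and sum the errors, using $0\le w_m\le1$. This gives the first claim.

Iterating (5.1) gives $e_m=\sum_{v=2}^m(w_v\cdots w_{m-1})\xi_v$. The coefficients lie in $[0,1]$ and are nondecreasing in $v$. Summation by parts therefore yields
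$$|e_m|\le2\max_{v\le m}|\xi_2+\dots+\xi_v|.$$
Doob's $L^2$ inequality gives the second claim. ∎

### 5.2. Proof of Theorem 2.3

We use the following case of the martingale functional central limit theorem [9, Theorem 7.1.4]. For each $n$, take a martingale started at $0$ whose increments are bounded by constants tending to $0$ with $n$. Suppose that, for each $t$, the sum of its first $\lfloor nt\rfloor$ conditional variances converges in probability to $\phi(t)$, where $\phi$ is deterministic and continuous. Then the interpolated martingales, with time scaled by $n$, converge weakly to $B\circ\phi$ in $C[0,1]$.

Let $h_m=w_m\cdots w_{n-1}=\mathbb P(d_m(n)=1)$. By (4.1), $h_{\lceil nt\rceil}\to h(t)$ for $t\in(0,1]$. These functions are monotone and $h$ is continuous, so the convergence is uniform on $[\zeta,1]$ for each $\zeta>0$.

By (5.1), $n^{-1/2}h_me_m$ is a martingale with increments $n^{-1/2}h_{m+1}\xi_{m+1}$, which are bounded by $n^{-1/2}$. Lemma 5.1 gives
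$$\mathbb E\bigl|b_m-\delta(m/n)\ell(m/n)\bigr|=O\Bigl(\frac{\sqrt m+\log n}m\Bigr)\qquad(m\ne\tau).$$
These errors sum to $o(n)$. Hence
$$\frac1n\sum_{m<nt}h_{m+1}^2b_m(1-b_m)\to\int_0^th(s)^2\sigma(s)^2\,ds\quad\text{in }L^1,$$
and the martingale converges weakly to $\int_0^\cdot h\sigma\,dB$. Dividing by $h_m$ and using the first claim of Lemma 5.1, we find that $G_n$ converges weakly to $G$ on each $[\zeta,1]$.

Lemma 5.1 also gives $\limsup_n\mathbb E\sup_{t\le\zeta}G_n(t)^2\le4\zeta$. So $(G_n)$ is tight in $C[0,1]$, and its finite dimensional distributions identify the limit as $G$. ∎

## 6. Consistency of the estimators

We prove Theorem 2.4. By Lemma 5.1,
$$\Delta_n:=\sup_{\varepsilon\le t\le1}|\ell_n(t)-\ell(t)|=O_P(n^{-1/2})=o_P(r_n).$$

Both estimators have the form $T_n=\sup\{t:F_n(t)\le r_n\}$. Suppose that $\sup|F_n-F|\le4\Delta_n$, where $F$ is continuous, vanishes on $[\varepsilon,\gamma]$ and increases strictly on $[\gamma,1]$. For fixed $\zeta\in(0,1)$, with probability tending to one,
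$$\{F\le(1-\zeta)r_n\}\subseteq\{F_n\le r_n\}\subseteq\{F\le(1+\zeta)r_n\}.$$
Consequently, if $F(\gamma+x)\sim Kx^p$ as $x\downarrow0$ for some $K,p>0$, then
$$(T_n-\gamma)/r_n^{1/p}\to K^{-1/p}\quad\text{in probability}. \tag{6.1}$$

For $\tilde\gamma_n$, take $F_n=|\ell_n-\ell_n(\varepsilon)|$ and $F=\varphi:=|\ell-\ell(\gamma)|$. By (2.1), $\varphi$ has the required shape and $\varphi(\gamma+x)\sim\kappa x$. So (6.1) applies with $p=1$.

For $\hat\gamma_n$, write $A_f(t)$ for the average of $f$ over $[\varepsilon,t]$. Since $\int_t^1f=(1-\varepsilon)A_f(1)-(t-\varepsilon)A_f(t)$, we have
$$D_n(t)=(1-\varepsilon)\,|A_{\ell_n}(t)-A_{\ell_n}(1)|.$$
The function $\ell-\ell(\gamma)$ does not change sign. Like $\varphi$, the average $A_\varphi$ vanishes up to $\gamma$ and increases strictly afterwards. So $D_n$ is uniformly within $2\Delta_n$ of $D(t)=(1-\varepsilon)(A_\varphi(1)-A_\varphi(t))$. It follows that $F_n=\max D_n-D_n$ is within $4\Delta_n$ of $F=D(\gamma)-D=(1-\varepsilon)A_\varphi$. As $x\downarrow0$,
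$$D(\gamma)-D(\gamma+x)=\frac{1-\varepsilon}{\gamma+x-\varepsilon}\int_\gamma^{\gamma+x}\varphi\ \sim\ \frac{(1-\varepsilon)\kappa}{2(\gamma-\varepsilon)}\,x^2. \tag{6.2}$$
Now (6.1) with $p=2$ completes the proof. ∎
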